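# The Synchronization Horizon: A Few Insertions and Deletions Cost Every Watermark a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Under token resampling, a watermark that may add $\gamma$ nats of divergence per token needs $\Theta(1/\gamma)$ tokens, and editing affects only the constant. Review workflows also insert and delete text. We ask whether this scaling survives an arbitrarily small allowance of such edits, and prove that it does not. Let i.i.d. text pass through a memoryless channel with contraction coefficient $\eta\in(0,1)$, and then through an editor who lacks the key and makes a slowly vanishing number of edits per token. At false-positive rate $\alpha$ and coverage $1-\beta$, the shortest length that can be marked is

$$(1+o(1))\,(1-\alpha-\beta)\,\frac{1-\eta}{\eta\gamma}\,\ln\frac1\gamma\qquad(\gamma\to0).$$

One editor forces this length on all schemes, and a marker at a random position attains it. If the editor may only substitute tokens, the logarithm disappears. The main tool is a channel that preserves the law of the text, makes $\varepsilon L$ edits on average, and has maximal correlation $L^{-\Omega(\varepsilon)}$. The results are asymptotic and give no numerical threshold at sentence length.

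## 1 Introduction

Rules that require generated text to be marked are useful only if the mark outlasts ordinary review. Zhao et al. (2026) express this as the *regulated-provenance triad*: few false positives, coverage after permitted edits, and a small distortion budget $\gamma$ per token. They show that the triad needs $\Omega(1/(\eta\gamma))$ tokens, where $\eta$ is the share of the divergence that survives editing. For token resampling, green lists (Kirchenbauer et al., 2023) match this order. Other channels are left open.

Two of the edits motivating the triad, redaction and disclaimer insertion, can do something that resampling cannot: they move the remaining tokens. One might expect a few such edits to lower $\eta$ slightly and change nothing else. Token counts, for instance, are unaffected by position. Is a constant total divergence $\gamma L$ still enough?

The obstacle is that the designer must handle every editor within the budget. Statistics tied to exact positions are numerous, but shifts destroy them. Statistics that tolerate both shifts and noise turn out to be so few that an editor can randomize all of them at once, without knowing which one the key selects. A surviving mark must be strong enough to be found at an unknown position, and this costs order $\ln L$ nats.

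**Contributions.**

- We prove a **logarithmic lower bound** on the total distortion of every watermark (Theorem 1).
- We construct a **decorrelating editor** with polynomially small maximal correlation at any fixed edit rate (Theorem 2).
- We prove a **matching bound**, which determines the horizon with its leading constant (Theorem 3, Corollary 1).
- We show **when the $1/\gamma$ law survives**. It tolerates a small constant rate of substitutions. For uniform tokens with no other noise, it fails once the edit count passes order $L/\ln L$ (Section 6).

## 2 Related Work

**Statistical theory of detection.** Huang et al. (2023) and Cai et al. (2026) study token budgets and the tradeoff between distortion and detection. Zhao et al. (2026) is the closest work. Li et al. (2026) take $\Theta(1/\gamma)$ as the baseline for detection and obtain logarithmic factors from the number of users to be identified. Our logarithm arises for detection alone. We know of no earlier lower bound that exceeds order $1/\gamma$ at arbitrarily small edit rates against an editor without the key.

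**Robustness and impossibility.** Kuditipudi et al. (2024), Golowich and Moitra (2024), and Mazor et al. (2026) build edit-robust schemes without requiring small divergence given the key. Francati et al. (2025) find the critical substitution rate when that divergence is unrestricted. Zhang et al. (2024) erase watermarks with a random walk whose mixing is assumed and whose edit distance is unbounded. We also use a random walk, but we prove its spectral gap and stop it after a small fraction of edits.

**Geometry of edit distance.** Khot and Naor (2006) and Krauthgamer and Rabani (2009) combine noise with shifts to obstruct embeddings into $\ell_1$. Andoni and Krauthgamer (2010) shift blocks at many scales. A recent preprint on pseudorandom codes (arXiv:2612.45116) uses multiscale bursts that act independently on disjoint gaps. Our Lemma 2 belongs to this line. Shifts and light noise alone leave token counts correlated. We remove all such statistics by alternating shifts with a transport step across scales.

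**Other borrowed ideas.** Applying hypercontractivity to many small influences is the method of Kahn et al. (1988) and Talagrand (1994). Our marker is a synchronization pattern (Chandar et al., 2008), hidden by random timing as in covert communication (Bash et al., 2016).

## 3 Problem Formulation

Fix an alphabet $\Sigma$ of size $q\ge2$, a law $\mu$ of full support, and $\alpha,\beta>0$ with $\alpha+\beta<1$. Unmarked text has law $Q=\mu^L$. A *scheme* consists of a random key $k$, a law $P_k$ on $\Sigma^L$, and a possibly randomized detector $\mathrm{Det}_k$. Write $\mathrm{ed}$ for Levenshtein distance.

The text $X$ first passes token by token through a channel $W$ on $\Sigma$, giving $Z$. Put $\nu=\mu W$ and

$$\eta=\sup_{p\ne\mu}\frac{\mathrm{KL}(pW\,\|\,\nu)}{\mathrm{KL}(p\,\|\,\mu)}.$$

The resampling channel $R_\rho$ redraws a token from $\mu$ with probability $\rho\in(0,1)$. It has $0<\eta\le1-\rho$ by convexity, and $\eta=(1-\rho)^2$ for uniform bits.

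**Definition 1 (Editor).** An *$\varepsilon$-editor* is a Markov kernel from $(X,Z)$ to a string $Y$ with $\mathrm{ed}(Z,Y)\le\varepsilon L$. It may depend on the scheme, but it sees neither the key nor the generator's coins. We allow $\varepsilon=\varepsilon_L\in(0,1]$.

**Definition 2 (Calibration and coverage).** A scheme is *valid* against an editor if it flags $Y$ with probability at most $\alpha$ when $X\sim Q$, and at least $1-\beta$ when $X\sim P_k$. Probabilities include the draw of the key.

**Definition 3 (Distortion).** The total distortion is $\Gamma=\mathbb E_k\mathrm{KL}(P_k\|Q)$. The scheme is *$\gamma$-bounded* if $\Gamma\le\gamma L$.

These are key-averaged forms of the requirements of Zhao et al., so our lower bound also covers schemes that meet them key by key.

Let $\Gamma^*(L)$ be the infimum of $\Gamma$ over schemes valid against every $\varepsilon$-editor. The *horizon* $L_{\min}(\gamma)$ is the least $L$ at which such a scheme can be $\gamma$-bounded. Pinsker's inequality gives $\Gamma^*(L)\ge2(1-\alpha-\beta)^2$, so $L_{\min}=\Omega(1/\gamma)$. Hence an upper or lower bound $(a+o(1))\ln L$ on $\Gamma^*$ yields the corresponding bound $(a+o(1))\gamma^{-1}\ln(1/\gamma)$ on $L_{\min}$.

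## 4 The Logarithmic Lower Bound

**Theorem 1 (Synchronization cost).** *Suppose $0<\eta<1$ and $\varepsilon\ln L/\ln\ln L\to\infty$. For every $\zeta>0$ and all large $L$, there is one $\varepsilon$-editor such that every scheme valid against it has*

$$\Gamma\ge\Big((1-\alpha-\beta)\frac{1-\eta}{\eta}-\zeta\Big)\ln L.\tag{1}$$

Every fixed $\varepsilon>0$ qualifies. The editor reads only $Z$, and it changes the law of unmarked text by $o(1)$ in total variation. Its main component is the following.

**Theorem 2 (Decorrelating editor).** *There are absolute constants $c,B_0>0$ with the following property. For every law $\nu$ on $\Sigma$, every $L\ge B_0$ and every $\varepsilon>0$, some Markov kernel $T$ on $\Sigma^L$, reversible for $\nu^L$, moves a $\nu^L$-distributed string by mean edit distance at most $\varepsilon L$ and satisfies*

$$\|Tf\|_2\le L^{-c\varepsilon/\ln q}\,\|f\|_2\quad\text{whenever }\mathbb Ef=0.\tag{2}$$

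The Hamming analogue is false. If $X,Y$ are uniform on $\{\pm1\}^L$ and differ in $\varepsilon L$ places on average, then $\mathbb EX_iY_i\ge1-2\varepsilon$ for some $i$.

*Proof sketch (full proofs in Appendices A and B).* For Theorem 2, expand a function in components indexed by sets of blocks, and describe each set by its gaps. A deletion between two of its elements changes exactly one gap. The resulting tensor structure bounds the number of slowly decaying functions by $\sqrt L$. A transport step randomizes all of them with about $L^{3/4}$ substitutions. Repeating this while squaring the length gives a spectral gap of order $\ln L$ at bounded cost per token.

For Theorem 1, apply $T$ to separate blocks and shift the text by a random number of blocks. Let $h(x)$ be the probability that the input $x$ is flagged. Rosenthal's inequality bounds the moments of $h-\mathbb Eh$ by a variance term and a jump term. Theorem 2 makes the first negligible. The shift spreads the jumps over many blocks, and hypercontractivity of $W$ bounds the second by about $L^{-(1-\eta)/\eta}$. So the texts flagged noticeably more often than average have about that much $Q$-probability at most. The watermark must put mass nearly $1-\alpha-\beta$ on them, which costs (1). $\square$

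## 5 Matching Bound and Exact Horizon

**Theorem 3 (Achievability).** *If $\eta>0$ and $\varepsilon\to0$, then*

$$\Gamma^*(L)\le\Big((1-\alpha-\beta)\frac{1-\eta}{\eta}+o(1)\Big)\ln L.$$

The scheme (Appendix C) plants a keyed marker in one random block. The detector searches about $L$ positions, so it needs $\ln L$ nats of evidence after the channel. The marker must therefore carry $\eta^{-1}\ln L$ nats before it. Randomizing its position saves $\ln L$ nats of divergence, leaving $(\eta^{-1}-1)\ln L$.

**Corollary 1 (Exact horizon).** *If $0<\eta<1$, $\varepsilon_L\to0$ and $\varepsilon_L\ln L/\ln\ln L\to\infty$, then*

$$L_{\min}(\gamma)=(1+o(1))\,(1-\alpha-\beta)\,\frac{1-\eta}{\eta\gamma}\,\ln\frac1\gamma.$$

The order is the same when the permitted edits are simply all edits up to a small fixed rate. Let $H$ be the entropy of $\mu$ and put $\psi(\tau)=\tau\ln(6eq/\tau)$.

**Corollary 2 (Plain edit budget).** *Let $W$ be the identity and let $\varepsilon=\rho\in(0,\beta)$ be fixed, with $\psi(\rho/\beta)<H$. Then*

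$$(1-\alpha-\beta)\frac{\rho}{1-\rho}-o(1)\;\le\;\frac{\gamma L_{\min}(\gamma)}{\ln(1/\gamma)}\;\le\;\frac{\psi(\rho/\beta)}{H-\psi(\rho/\beta)}+o(1).$$

**Remark 1 (Contraction does not determine the horizon).** In the setting of Corollary 1, follow $W^{\otimes L}$ by the editor of Theorem 1. The contraction coefficient of this channel at $Q$ tends to $\eta$, its value without the editor (Appendix C). Yet the horizon changes order. Thus no $O(1/(\eta\gamma))$ achievability bound holds for general channels, with $\eta$ the best contraction a watermark can obtain.

## 6 Avoiding the Logarithm

**Proposition 1 (Substitutions).** *If $\eta>0$, there is $\varepsilon_0(\mu,W)>0$ such that the horizon is $\Theta(1/\gamma)$ against editors who make at most $\varepsilon_0L$ substitutions and no other edits.*

*Proof.* Since $\eta>0$, there is $\xi:\Sigma\to[-1,1]$ with $\mathbb E_\nu\xi=0$ such that $a(x)=\mathbb E[\xi(Z_1)\mid X_1=x]$ has $v=\mathbb E_\mu a^2>0$. Let the key be uniform signs $U_1,\dots,U_L$, and draw $X_i$ from $\mu(x)(1+\theta U_ia(x))$. Bounding KL by $\chi^2$ gives $\Gamma\le\theta^2L$. Flag when $S=\sum_iU_i\xi(Y_i)\ge\theta vL/4$.

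On unmarked text, $S$ has mean zero and variance at most $L$. On marked text, given $(X,Z,Y)$, the $U_i$ are independent with means $\theta a(X_i)$. So $S$ has conditional variance at most $L$ and conditional mean at least $\theta(\sum_ia(X_i)\xi(Z_i)-2\varepsilon_0L)$. For $\varepsilon_0=v/8$, this mean is at least $\theta vL/2$ with probability $1-o(1)$. Chebyshev's inequality bounds both errors by $16/(v^2\theta^2L)+o(1)$, so a constant $\theta^2L$ suffices. $\square$

**Proposition 2 (Critical edit count).** *(a) If $\varepsilon\ln L\to\infty$, then $\Gamma^*(L)\to\infty$ for all $\mu$ and $W$. (b) If $\mu$ is uniform, $W$ is the identity and $\varepsilon\log_qL\le\beta/2$, then $\Gamma^*(L)\le\ln(1+4q/\alpha)$ for large $L$.*

*Proof.* Part (a) is proved in Appendix B. For (b), let the key be a uniform word of length $\ell=\lceil\log_q(2L/\alpha)\rceil$. Write it over a uniformly chosen one of the $N=L-\ell+1$ windows of a uniform text. Flag any text containing it. The false-positive rate is at most $2Lq^{-\ell}\le\alpha$.

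Averaged over the key, the text is uniform and independent of the chosen window. Each edit damages at most $\ell$ windows, so the miss probability is at most $\varepsilon L\ell/N\le\beta$.

The likelihood ratio is $q^\ell M/N$, where $M$ counts occurrences of the key. Two distinct windows of a uniform text agree with probability $q^{-\ell}$, even when they overlap. Hence $\mathbb EM\le1+Nq^{-\ell}$, and Jensen's inequality gives $\Gamma\le\ln(1+q^\ell/N)\le\ln(1+4q/\alpha)$. $\square$

## 7 Discussion

**Specifying the edit class.** An edit rate does not determine the order of the horizon, and neither does a contraction coefficient. A robustness requirement should state whether tokens may move, and whether it refers to one known channel or to every editor within a budget.

**The two sources of cost.** Insertions and deletions create the factor $\ln(1/\gamma)$, but their rate does not appear in Corollary 1. The constant is set by the memoryless channel. It is the divergence lost in that channel per nat delivered.

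## 8 Conclusion

Against editors with a small budget of insertions and deletions, the provenance horizon for i.i.d. text has order $\gamma^{-1}\ln(1/\gamma)$. When that budget vanishes slowly and accompanies a memoryless channel, the leading constant is $(1-\alpha-\beta)(1-\eta)/\eta$.

## Limitations

Tokens are i.i.d. over a fixed alphabet. The lower bound rules out guarantees that hold for all language models, but we do not prove it for each dependent source. The constant $B_0$ is enormous, and we report no experiments. The editor is not claimed to be efficient or to preserve meaning.

The factor $1-\alpha-\beta$ in Theorem 3 relies on averaging over keys. The marker also concentrates its distortion in a short span, which an average budget permits and a cap on every token would not. In Corollary 2, the constants differ by a factor of order $\ln(1/\rho)$ for fixed $\mu,\alpha,\beta$.

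## Ethical considerations

The editor is a removal attack in principle, though not a practical one. We present it so that robustness requirements can be stated in attainable form.

## A Full Proof of Theorem 2

Restrict $\Sigma$ to the support of $\nu$. A *generator* on $\Sigma^B$ is a finite sum $G=\sum_ac_a(I-K_a)$, where $c_a\ge0$ and each $K_a$ is a Markov kernel reversible for $\nu^B$. Define

$$\mathrm{cost}(G)=\frac1B\sum_ac_a\,\mathbb E\,\mathrm{ed}(X,Y_a),\qquad X\sim\nu^B,\quad Y_a\sim K_a(X,\cdot).$$

Let $\mathrm{gap}(G)$ be the least eigenvalue of $G$, and let $\mathrm{ht}(G)$ be the trace of $e^{-G}$, both taken on mean-zero functions.

Applying each $K_a$ at rate $c_a$ for time $t$ gives the reversible kernel $e^{-tG}$. Its norm on mean-zero functions is $e^{-t\,\mathrm{gap}(G)}$. By stationarity and the triangle inequality, its mean edit distance is at most $tB\,\mathrm{cost}(G)$.

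**Lemma 1 (Transport).** *If $B$ exceeds an absolute constant and $\mathrm{ht}(G)\le1$, there is a generator $G'$ on $\Sigma^B$ with*

$$\mathrm{ht}(G')\le1,\qquad\mathrm{gap}(G')\ge\tfrac14\ln B,\qquad\mathrm{cost}(G')\le\mathrm{cost}(G)+1/\ln B.$$

*Proof.* Put $\lambda=\frac12\ln B$. Let $f_1,\dots,f_M$ be an orthonormal eigenbasis for the eigenvalues below $\lambda$ on mean-zero functions. The trace bound gives $M\le\sqrt B$.

Set $\Pi(x)=(\lfloor Bf_i(x)\rfloor)_{i\le M}$. Each coordinate is an integer with mean absolute value at most $B+1$, so its entropy is at most $2\ln B$. Thus $H(\Pi)\le2\sqrt B\ln B$.

Marton's inequality (Marton, 1996) couples any law $P$ on $\Sigma^B$ with $\nu^B$ at mean Hamming distance at most $\sqrt{B\,\mathrm{KL}(P\|\nu^B)/2}$. Apply it to the law of $X\sim\nu^B$ given each value of $\Pi(X)$. These divergences average to $H(\Pi)$. We obtain $X'\sim\nu^B$, independent of $\Pi(X)$, with

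$$\mathbb E\,\mathrm{ed}(X,X')\le\sqrt{BH(\Pi)/2}\le B^{3/4}\sqrt{\ln B}.$$

Let $Af(x')=\mathbb E[f(X)\mid X'=x']$. Then $A^*A$ is a reversible Markov kernel whose mean edit distance is at most twice this bound. Put $G'=G+\lambda(I-A^*A)$. The added cost is at most $B^{-1/4}(\ln B)^{3/2}\le1/\ln B$. Since $G'\succeq G$, we have $\mathrm{ht}(G')\le1$.

Each $f_i$ is within $1/B$ of a function of $\Pi$, and $A$ maps functions of $\Pi$ to constants. As $Af_i$ has mean zero, $\|Af_i\|_2\le1/B$. Write a mean-zero unit vector as $f=u+v$, with $u$ in the span of the $f_i$ and $v$ orthogonal to it. Then $\|Af\|_2\le\|v\|_2+\sqrt M/B\le\|v\|_2+B^{-3/4}$. Hence

$$\langle f,G'f\rangle\ge\lambda\|v\|_2^2+\lambda(1-\|Af\|_2^2)\ge\lambda(1-3B^{-3/4})\ge\tfrac14\ln B.\qquad\square$$

**Lemma 2 (Shifts).** *For a generator $G$ on $\Sigma^B$, an integer $n\ge2$ and $w>0$, there is a generator $\tilde G$ on $\Sigma^{nB}$ with*

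$$\mathrm{cost}(\tilde G)\le\mathrm{cost}(G)+4w(1+\ln n),\qquad\mathrm{ht}(\tilde G)\le\sum_{m\ge1}z^m,$$

*where $z=(1+\log_2n)(1+2/w)\,\mathrm{ht}(G)$.*

*Proof.* **Step 1: the moves.** View the string as blocks $X=(X_1,\dots,X_n)$, and extend it by fresh independent blocks $X_{n+1},X_{n+2},\dots$ For $0\le a<n$ and $1\le t\le n$, put

$$Y^{a,t}=(X_1,\dots,X_a,X_{a+t+1},\dots,X_{n+t}).$$

This string has the law of $X$, and $\mathrm{ed}(X,Y^{a,t})\le2tB$. Let $K_{a,t}$ be the average of the kernel $X\mapsto Y^{a,t}$ and its adjoint. Then $\langle f,(I-K_{a,t})f\rangle=\frac12\mathbb E(f(X)-f(Y^{a,t}))^2$. Define

$$\tilde G=\sum_{i=1}^nG_i+\sum_{a,t}\frac{2w}{t^2}(I-K_{a,t}),$$

where $G_i$ acts on block $i$. The cost bound follows from $\sum_{t\le n}1/t\le1+\ln n$.

**Step 2: gap coordinates.** Let $\mathcal H$ be the space of mean-zero functions of one block. A mean-zero $f$ has the orthogonal Hoeffding expansion

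$$f=\sum_{S\ne\emptyset}F_S(X_{s_1},\dots,X_{s_m}),\qquad S=\{s_1<\dots<s_m\},\quad F_S\in\mathcal H^{\otimes m},$$

with $F_S=0$ unless $S\subseteq[n]$. Index $S$ by its gaps $g_j=s_j-s_{j-1}$, where $s_0=0$, and write $F(g)=F_S$.

Let $S'$ be obtained by adding $t$ to the elements of $S$ that exceed $a$. The map $S\mapsto S'$ is injective, and the component of $f(X)-f(Y^{a,t})$ at $S'$ is $F_{S'}-F_S$. For the $g_j$ values of $a$ with $s_{j-1}\le a<s_j$, the set $S'$ has gaps $g+te_j$. By orthogonality,

$$\sum_{a=0}^{n-1}\mathbb E\big(f(X)-f(Y^{a,t})\big)^2\ge\sum_{m=1}^n\sum_{j=1}^m\sum_{g\in[n]^m}g_j\,\|F(g+te_j)-F(g)\|^2.\tag{3}$$

Terms with $g_1+\dots+g_m>n$ vanish, so including them is harmless.

Define the symmetric operator $D$ on $\mathbb R^n$ by

$$\langle u,Du\rangle=w\sum_{1\le x<y\le n}\frac{x}{(y-x)^2}\,(u(x)-u(y))^2.$$

The map $f\mapsto F$ is an isometry into $\bigoplus_{m=1}^n(\mathbb R^n\otimes\mathcal H)^{\otimes m}$. By (3), the quadratic form of $\tilde G$ at $f$ is at least that of $\bigoplus_m\sum_{j\le m}(D_j+G_j)$ at $F$, where the subscript now denotes the tensor factor. The min–max principle gives

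$$\mathrm{ht}(\tilde G)\le\sum_{m\ge1}\big(\operatorname{tr}e^{-D}\cdot\mathrm{ht}(G)\big)^m.$$

**Step 3: one gap.** Partition $[n]$ into the at most $1+\log_2n$ ranges $[2^i,2^{i+1})\cap[n]$. Drop from $D$ all pairs in different ranges, which can only increase $\operatorname{tr}e^{-D}$.

Consider a range with $N$ elements, each of which is at least $N$. For $1\le j<N$, split it into $j$ intervals $J$ of length at most $2N/j$. If $u$ sums to zero on each interval, its form is at least

$$w\sum_J\frac N{|J|^2}\sum_{\substack{x<y\\x,y\in J}}(u(x)-u(y))^2=w\sum_J\frac N{|J|}\sum_{x\in J}u(x)^2\ge\frac{wj}2\|u\|^2.$$

So the $(j+1)$-st eigenvalue on this range is at least $wj/2$. The range contributes at most $\sum_{j\ge0}e^{-wj/2}\le1+2/w$ to the trace. $\square$

**Induction over scales.** Take $B_0$ to be a large absolute integer and put $B_{j+1}=B_j^2$. We construct generators on $\Sigma^{B_j}$ with $\mathrm{ht}\le1$, gap at least $\frac14\ln B_j$, and cost $c_j\le C_1\ln q$, where $C_1$ is absolute.

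At length $B_0$, resample each token at rate $\theta=\ln(2qB_0)$. This generator has cost at most $\theta$, and $\mathrm{ht}\le(1+qe^{-\theta})^{B_0}-1\le1$. Applying Lemma 1 gives the base case, with $c_0\le\theta+1$.

Given $G$ at length $B=B_j$, put $s=(\ln B)^{-1/2}$. Then

$$\mathrm{ht}((1+s)G)\le e^{-s\,\mathrm{gap}(G)}\,\mathrm{ht}(G)\le e^{-\sqrt{\ln B}/4}.$$

Apply Lemma 2 to $(1+s)G$ with $n=B$ and $w=(\ln B)^{-2}$. For $B_0$ large,

$$z\le(1+\log_2B)(1+2\ln^2B)\,e^{-\sqrt{\ln B}/4}\le\tfrac12,$$

so $\mathrm{ht}(\tilde G)\le1$. Lemma 1 now supplies the required gap at length $B^2$. The costs satisfy

$$c_{j+1}\le\big(1+(\ln B_j)^{-1/2}\big)c_j+9/\ln B_j.$$

Since $\ln B_j=2^j\ln B_0$, we get $c_j=O(c_0+1)=O(\ln q)$.

**All lengths.** Given $L\ge B_0$, choose $j$ with $B_j\le L<B_j^2$. Cover the positions by $\lceil L/B_j\rceil$ windows of length $B_j$, allowing overlap, and sum the generators acting on these windows. The sum $G$ has cost at most $2C_1\ln q$. Every nonempty set of positions meets a window, so by the Hoeffding expansion the mean variances of $f$ within the windows sum to at least $\mathrm{Var}f$. Hence $\mathrm{gap}(G)\ge\frac14\ln B_j\ge\frac18\ln L$. Take $T=e^{-tG}$ with $t=\varepsilon/(2C_1\ln q)$. $\square$

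## B Full Proofs of Theorem 1 and Proposition 2(a)

For a function $f$ of independent blocks, let $\mathcal F_i$ be generated by the first $i$ blocks. Put

$$\Delta_if=\mathbb E[f|\mathcal F_i]-\mathbb E[f|\mathcal F_{i-1}],\qquad V(f)=\sum_i\mathbb E[(\Delta_if)^2|\mathcal F_{i-1}].$$

We use two published results.

- **Hypercontractivity** (Ahlswede and Gács, 1976). If $\eta<\bar\eta<1$, there is $r_0$ such that $\|W^{\otimes N}f\|_{L^r(\mu^N)}\le\|f\|_{L^{\bar\eta r}(\nu^N)}$ for all $r\ge r_0$, all $N$ and all $f$.
- **Rosenthal's inequality** (Hitczenko, 1990). There is an absolute $C$ such that, for $r\ge2$,
$$\mathbb E|f-\mathbb Ef|^r\le(Cr)^r\Big(\mathbb EV(f)^{r/2}+\sum_i\mathbb E|\Delta_if|^r\Big).$$

Fix $b,\delta\in(0,1)$. Steps 1–3 assume only that $\varepsilon\ln L\to\infty$.

**Step 1: the editor.** Put $B=\lceil L^b\rceil$, $n=\lfloor L/B\rfloor$ and $m=\lceil\varepsilon n/4\rceil$. Split $Z$ into $n$ blocks of length $B$ and a remainder. Fresh tokens are drawn from $\nu$.

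1. Replace the remainder by fresh tokens.
2. Apply independently to each block the kernel $T$ of Theorem 2, with parameter $\varepsilon/4$.
3. Draw $s$ uniformly from $\{0,\dots,m-1\}$. Delete the first $s$ blocks and insert $s$ fresh blocks before the remainder.

This procedure preserves $\nu^L$. On mean-zero functions, $T$ has norm at most $\sigma=L^{-cb\varepsilon/(4\ln q)}$.

For large $L$, operations 1 and 3 make at most $\varepsilon L/6$ and $\varepsilon L/2$ edits respectively. When $X\sim Q$, the block edit distances in operation 2 are independent, lie in $[0,B]$, and have mean at most $\varepsilon B/4$. By Hoeffding's inequality, their sum exceeds $\varepsilon L/3$ with probability at most $p_0=e^{-\varepsilon^2n/72}$. This decays faster than every power of $L$.

The editor runs the procedure, but returns $Z$ unchanged if the result is more than $\varepsilon L$ edits away.

**Step 2: from concentration to distortion.** Fix a key. Let $h(x)$ be the probability of a flag on input $x$ after $W$ and the untruncated procedure. Let $h'(x)$ be the same probability with the actual editor. Then $|h-h'|\le\pi$, where $\pi(x)$ is the truncation probability and $\mathbb E_Q\pi\le p_0\le\delta$.

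Suppose that $Q(h-\mathbb E_Qh>\delta)\le p$ for every detector. Then the set $E=\{h'>\mathbb E_Qh'+3\delta\}$ has $Q(E)\le p+p_0/\delta$. Coverage for this key is at most $\mathbb E_Qh'+3\delta+P_k(E)$. Data processing gives $\mathrm{KL}(P_k\|Q)\ge P_k(E)\ln(1/Q(E))-\ln2$. Averaging over keys, when $p+p_0/\delta<1$ every valid scheme satisfies

$$\Gamma\ge(1-\alpha-\beta-3\delta)\ln\frac1{p+p_0/\delta}-\ln2.\tag{4}$$

**Step 3: the variance term.** Let $d\in[0,1]$ be the flag probability as a function of the $n$ output blocks, averaged over the remainder. Let $\phi\in[0,1]$ be the flag probability as a function of the blocks just before operation 3. Then

$$h=A^{\otimes n}\phi,\qquad A=W^{\otimes B}T.$$

The kernel $A$ carries $\mu^B$ to $\nu^B$, so $\Delta_ih=A^{\otimes i}\Delta_i\phi$. The function $\Delta_i\phi$ has mean zero in block $i$, where $A$ contracts it by $\sigma$. Jensen's inequality in the earlier blocks therefore gives the pointwise bound $V(h)\le\sigma^2A^{\otimes n}V(\phi)$.

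We next use the standard energy inequality $\mathbb EV(\phi)^j\le j!$. To see it, put $v_i=\mathbb E[(\Delta_i\phi)^2|\mathcal F_{i-1}]$ and note that $\mathbb E[\sum_{l\ge i}v_l|\mathcal F_{i-1}]=\mathrm{Var}(\phi|\mathcal F_{i-1})\le1$. Now take expectations in $V(\phi)^j\le j!\sum_{i_1\le\dots\le i_j}v_{i_1}\cdots v_{i_j}$, summing out the last index repeatedly. Thus, for integers $j\ge1$,

$$\mathbb EV(h)^j\le\sigma^{2j}\,j!.\tag{5}$$

With $j=1$, Chebyshev's inequality allows $p=\sigma^2/\delta^2\to0$ in (4). Choosing $3\delta<1-\alpha-\beta$ proves Proposition 2(a).

**Step 4: the jump term.** Write $\phi=\frac1m\sum_s\phi_s$, where $\phi_s$ corresponds to shift $s$. Then $\Delta_i\phi_s=0$ for $i\le s$, and $\|\Delta_i\phi_s\|_2=\|\Delta_{i-s}d\|_2$ for $i>s$. By convexity and orthogonality,

$$\|\Delta_i\phi\|_2^2\le\frac{\mathrm{Var}\,d}m\le\frac1m,\qquad\sum_i\|\Delta_i\phi\|_2^2\le1.$$

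Fix $\bar\eta\in(\eta,1)$ and put $\kappa=1/\bar\eta-1$. For $r\ge\max(r_0,2/\bar\eta)$, we use hypercontractivity, the fact that $T$ contracts every $L^p$ norm, and $|\Delta_i\phi|\le1$:

$$\sum_i\mathbb E|\Delta_ih|^r\le\sum_i\big(\mathbb E|\Delta_i\phi|^{\bar\eta r}\big)^{1/\bar\eta}\le\sum_i\big(\|\Delta_i\phi\|_2^2\big)^{1+\kappa}\le m^{-\kappa}.\tag{6}$$

**Step 5: combine.** Let $r$ be the least even integer that is at least $\max\{r_0,\,2/\bar\eta,\,4\kappa\ln q/(cb\varepsilon)\}$. Then $\sigma^r\le L^{-\kappa}$ and $r=O(1/\varepsilon)$. The hypothesis on $\varepsilon$ gives $r\ln r=o(\ln L)$ and $m=L^{1-b-o(1)}$. By Markov's inequality, Rosenthal's inequality, (5) and (6),

$$Q(h-\mathbb Eh>\delta)\le(Cr/\delta)^r\big((r/2)!\,\sigma^r+m^{-\kappa}\big)\le L^{-(1-b)\kappa+o(1)},$$

uniformly over detectors. Substitution into (4) yields

$$\Gamma\ge\big((1-\alpha-\beta-3\delta)(1-b)\kappa-o(1)\big)\ln L.$$

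Choosing $b$, $\delta$ and $\bar\eta-\eta$ small in terms of $\zeta$ proves (1). $\square$

## C Proofs of Theorem 3, Corollary 2 and Remark 1

Let $U\to X_1\to Z_1$ be a Markov chain with $U$ finite-valued, $X_1\sim\mu$, and second step $W$. Put $I_1=I(U;X_1)$ and $I_2=I(U;Z_1)$. The supremum of $I_2/I_1$ over such chains with $I_1>0$ equals $\eta$ (Anantharam et al., 2013).

**Lemma 3 (Marker).** *Fix such a chain and $\tau\in(0,1)$ with $\psi(\tau)<I_2$. There is a scheme that, uniformly over $\varepsilon$-editors, has false-positive rate $o(1)$ and coverage at least $1-\varepsilon/\tau-o(1)$, with*

$$\Gamma\le\Big(\frac{I_1}{I_2-\psi(\tau)}-1+o(1)\Big)\ln L.$$

*Proof.* Let $\ell$ be the least positive integer with $\ell(I_2-\psi(\tau))-2\ell^{2/3}\ge\ln L$, and put $n=\lfloor L/\ell\rfloor$. The key $u$ consists of $\ell$ independent copies of $U$. The generator chooses $J$ uniformly from $[n]$. It draws the $J$-th block of length $\ell$ from $\prod_iP_{X_1|U}(\cdot|u_i)$, and all other tokens from $\mu$.

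For $z\in(\operatorname{supp}\nu)^\ell$, put $\imath(u;z)=\sum_i\ln\big(P_{Z_1|U}(z_i|u_i)/\nu(z_i)\big)$. Flag $y$ if some substring of $y$ is within edit distance $\tau\ell$ of a word $z$ with $\imath(u;z)\ge\ell I_2-\ell^{2/3}$.

*Calibration.* Fix $y$ of length at most $2L$ and a starting position in it. Each candidate $z$ is produced by a script of at most $2\ell$ operations. At most $\tau\ell$ of these differ from copying a token, and each of those has at most $3q$ types. Their locations and types determine $z$. The number of candidates is therefore at most

$$\sum_{i\le\tau\ell}\binom{2\ell}i(3q)^i\le e^{\ell\psi(\tau)}.$$

For each $z$ we have $\mathbb E_ue^{\imath(u;z)}=1$. Markov's inequality and a union bound show that $y$ is flagged with probability at most

$$3L\exp\big(-\ell(I_2-\psi(\tau))+\ell^{2/3}\big)\le3e^{-\ell^{2/3}}.\tag{7}$$

Edited unmarked text is independent of the key, so (7) applies to it.

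*Coverage.* Averaged over the key, the law of $(X,Z)$ given $J$ does not depend on $J$. Hence $J$ is independent of $(X,Z,Y)$. An optimal alignment assigns a substring of $Y$ to each block of $Z$, with edit distances summing to at most $\varepsilon L$. Block $J$ therefore has distance above $\tau\ell$ with probability at most $\varepsilon L/(n\tau\ell)=\varepsilon/\tau+o(1)$. By Chebyshev's inequality, block $J$ of $Z$ passes the threshold on $\imath$ with probability $1-o(1)$.

*Distortion.* Let $\Lambda_j$ be the likelihood ratio of the marker law to $\mu^\ell$, evaluated on block $j$ of $X$. Then $P_u/Q=\frac1n\sum_j\Lambda_j$. By symmetry, condition on $J=1$. Given the key and block 1, each other $\Lambda_j$ has mean one. Jensen's inequality gives

$$\Gamma\le\mathbb E\ln(1+\Lambda_1/n)\le\ln2+\mathbb E(\ln\Lambda_1-\ln n)_+\le(\ell I_1-\ln n)_++O(\sqrt\ell).\tag{8}$$

Finally, $\ell\sim\ln L/(I_2-\psi(\tau))$, $\ln n\sim\ln L$ and $I_1\ge I_2$. $\square$

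**Proof of Theorem 3.** Fix $0<\delta<\min(\alpha,\beta)$, and let the key also select a mode.

- With probability $1-\alpha-\beta+2\delta$, use Lemma 3.
- With probability $\alpha-\delta$, generate from $Q$ and flag everything.
- Otherwise, generate from $Q$ and flag nothing.

The false-positive rate is at most $\alpha-\delta+o(1)$. Since $\varepsilon\to0$, coverage is at least $1-\beta+\delta-o(1)$. The distortion is $1-\alpha-\beta+2\delta$ times that of Lemma 3. Let $L\to\infty$, then $\tau,\delta\to0$, and finally $I_2/I_1\to\eta$. $\square$

The second mode only spends the false-positive allowance. Without it, the factor $1-\alpha-\beta$ becomes $1-\beta$, and the false-positive rate tends to zero on every fixed text.

**Proof of Corollary 2.** For the upper bound, apply Lemma 3 with $U=X_1$, so that $I_1=I_2=H$, and let $\tau\downarrow\rho/\beta$.

For the lower bound, fix $0<\rho'<\rho$. Apply $R_{\rho'}$, and then the editor of Theorem 1 for that channel with $\varepsilon=(\rho-\rho')/2$. Uniformly over inputs, the total number of edits exceeds $\rho L$ with probability $o(1)$. Returning the input in that event gives a $\rho$-editor. A scheme valid against it has errors at most $\alpha+o(1)$ and $\beta+o(1)$ against the composition before this last truncation. Apply Theorem 1 with slightly larger error budgets, use $\eta\le1-\rho'$, and let $\rho'\uparrow\rho$. $\square$

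**Proof of Remark 1.** The editor reads only $Z$. By tensorization and data processing, the contraction coefficient of the combined channel at $Q$ is at most $\eta$.

For the reverse bound, run the marker with $\ell=\lceil\ln^2L\rceil$. By (8), the mean divergence before editing is at most $(1+o(1))\ell I_1$. Coverage tends to one, and the false-positive rate is bounded by the left side of (7). By convexity and data processing, the mean divergence after editing is at least $(1-o(1))\ell(I_2-\psi(\tau))$. Some key therefore has contraction ratio at least $(I_2-\psi(\tau))/I_1-o(1)$, which can be made arbitrarily close to $\eta$. $\square$
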